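# Throughput Scaling of Content-Centric Wireless Networks with Finite Pending Interest Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Named Data Networking, a Data packet reaches its requester by retracing entries left in the Pending Interest Table of every relay. Existing scaling laws for wireless caching networks limit the caches but not these tables. We limit both. We consider $n$ randomly placed nodes under the Protocol Model, and $M=o(n)$ contents with arbitrary popularity $p$. Each request sends one Interest, Data is uncoded and moves only along reverse paths, and a fixed small fraction of each content's requests may be lost. We determine the throughput capacity of this model up to a constant factor, in terms of the cache size, the table size and the number of base stations. The upper bound allows dynamic caching, Interest aggregation, arbitrary routes and variable ranges.

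With constant cache and table sizes, the smallest cell size and no base stations, the capacity is $\Theta(1/\|p\|_{3/5})$ whenever $\|p\|_{3/5}\ge\log^2 n$. For $M=n^\beta$ equally popular contents this is $M^{-2/3}$, in place of the known $(M\log M)^{-1/2}$, and the critical Zipf exponent moves from $3/2$ to $5/3$. For Zipf exponents below $3/2$, tables of order $M^{1/6}/\sqrt{\log M}$ are necessary and sufficient to restore the known throughput. With constant tables and a Zipf exponent $\alpha<5/3$, $\alpha\neq1$, base stations help only when their number exceeds $n/M^{2/3}$ in order.

## I. Introduction and Related Work

Packets in Named Data Networking (NDN) carry no source address [1]. An Interest leaves an entry in the Pending Interest Table (PIT) of each node it visits, and the Data packet follows these entries home. A node therefore needs one memory for content and another for requests in progress. The effect of the first on the capacity of large wireless networks is well understood. This paper determines the effect of the second.

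Gupta and Kumar [2] showed that $n$ random source-destination pairs can each sustain a rate of order $1/\sqrt{n\log n}$. El Gamal et al. [3] found the corresponding throughput-delay tradeoff. Jelenković et al. [4] showed that constant packet buffers cost at most a factor of order $\sqrt{\log n}$. Thus, with addressed packets, small relay memories do little harm.

Caching shortens the routes. Jin and Wang [5] and Gitzenis et al. [6] showed that copies should be allocated in proportion to $p_m^{2/3}$. Throughput is then governed by $\|p\|_{2/3}$, where $\|p\|_\gamma=(\sum_m p_m^\gamma)^{1/\gamma}$, and the critical Zipf exponent is $3/2$. Related laws are known for random placement [7], physical-layer caching [8], expiring copies [9] and mobile nodes [10].

Mahdian and Yeh [11] studied the random network with NDN delivery, with and without base stations. They obtained the same critical exponent. Their model gives each node a cache of $K$ objects, but lets it remember any number of Interests.

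The PIT has been studied separately. Wählisch et al. [12] related its occupancy to request rates and round-trip times, and Carofiglio et al. [13] gave an analytical model for sizing it. Ghali et al. [14] argued for removing it. We know of no capacity scaling law that accounts for it.

In this paper, each node has $B$ table entries and, on average, at most $b\le B$ outstanding requests of its own. There are $f$ base stations, and $\rho^2$ is the mean number of nodes per cell. Let $p^J=(p_1,\dots,p_J)$ list the $J$ largest popularities, and put

$$
\Phi=\rho^2+\min_{0\le J\le M}\left\{\frac{\rho\,\|p^J\|_{2/3}}{(K+b)^{1/2}}+\frac{\|p^J\|_{3/5}}{(K+b)^{2/3}B^{1/3}}+\frac nf\sum_{m>J}p_m\right\},\tag{1}
$$

with $J=M$ when $f=0$. For the model of Section II, we show that the capacity is $\Theta(1/\Phi)$ whenever $b\ge(\log n)/\rho^2$. This range includes $b=B$, where delay is unconstrained.

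The main new term is the middle one. A request that covers distance $d$ in $H$ hops uses at least $d^2/H$ units of area and time on the air. It also holds $H$ entries for an average of at least $H$ slots each. With constant tables, the best compromise is $H\approx d^{2/3}$, so distance $d$ costs $d^{4/3}$. Optimizing the cache allocation for this cost gives the $3/5$ norm.

The paper makes three contributions. First, it proves the upper bound for every scheme that obeys the reverse-path rule, including schemes that hold requests back in order to merge them. Second, it gives a matching scheme with constant-size packets and hard limits on every table. Third, it derives the table size and the number of base stations needed to reach a given throughput. The last result also corrects the base-station threshold of [11]. Our bounds do not cover coding, unsolicited prefetching or retransmitted Interests.

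## II. Network Model

We place $n$ nodes independently and uniformly on a square torus of area $n$. We place $f$ base stations in the same way, where either $f=0$ or $f\to\infty$. Base stations hold every object, and neither request nor relay.

The torus is divided into cells of side $\rho$, so that $\rho^2=na(n)$ in the notation of [11]. We assume that $c_0\log n\le\rho^2\le n$ for a large absolute constant $c_0$, and that $\sqrt n/\rho$ is a power of two. By the Chernoff bound, with high probability (w.h.p.) every cell contains between $\rho^2/2$ and $2\rho^2$ nodes. We fix such a placement. A *box* is a square in the partition of the torus into squares of side $2^k\rho$, for some integer $k\ge0$.

Time is slotted, and a transmitter sends one packet per slot. An Interest has one receiver, while a Data packet may have several. Following the Protocol Model, reception over distance $\ell$ succeeds if every other transmitter is at distance at least $(1+\Delta)\max\{\ell,\rho\}$ from the receiver. Hops may thus have any length, but a hop shorter than a cell costs as much as a hop of length $\rho$.

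There are $M=o(n)$ objects, with popularities $p_1\ge\dots\ge p_M>0$ summing to one. Requests for object $m$ arrive at each node as independent Poisson processes of rate $\lambda p_m$. A *scheme* is any causal rule, possibly randomized and centralized, that obeys the following constraints.

1. A node caches at most $K\ge1$ objects and has a forwarding buffer for five more. The initial cache contents are arbitrary. Afterwards, a node acquires objects only from Data packets addressed to it.
2. A request is refused on arrival or becomes *outstanding*. It may wait, and then sends one Interest along any path $v_0,\dots,v_H$, where $v_0$ is the requester. As in [11], even a local hit goes to the network, so $H\ge1$. The path may end at a base station, at a node storing the object, or at a node already waiting for it. The last case is *aggregation*.
3. Data moves only by retracing the hops of an Interest, once each and in reverse order. The request is *served* when the Data reaches $v_0$.
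4. The request holds an entry at each of $v_0,\dots,v_{H-1}$, from its arrival there until the Data returns there. A node has at most $B\ge4$ entries. A request may be dropped at any time, which erases its entries.

We fix $\epsilon\in(0,1/2]$. The constants $c,C>0$ depend only on $\epsilon$ and $\Delta$, and $n$ is assumed large.

## III. Throughput and Delay

Finite tables and random arrivals make some loss unavoidable. We limit it for each content separately, so that unpopular contents cannot be ignored.

**Definition 1 (Throughput).** A scheme achieves rate $\lambda$ if, for every $m$, the expected number of requests for $m$ served by time $\tau$ is at least $(1-\epsilon-o(1))\lambda p_mn\tau$ as $\tau\to\infty$.

**Definition 2 (Delay).** The *backlog* of a scheme is the upper limit of the time-averaged expected number of outstanding requests per node. By Little's law it equals $\lambda D$, where $D$ is the mean time for which a request is outstanding.

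Let $\lambda^*(B,b)$ be the supremum of the rates achievable with backlog at most $b$. The backlog never exceeds $B$, so the capacity is $\lambda^*(B)=\lambda^*(B,B)$. Throughout, we write

$$
S=K+b,\qquad \varphi(d)=\rho d+d^{4/3}B^{-1/3}.
$$

The first lemma shows that $\varphi(d)$ is the cost of moving Data over distance $d$.

**Lemma 1.** For a request $z$, let $\ell_z$ be the total length of the hops of its Interest that are retraced by time $\tau$. Under any scheme, $\sum_z\varphi(\ell_z)\le Cn\tau$, and at most $Cn\tau/\rho^2$ requests are served by time $\tau$.

*Proof.* Write $\hat\ell=\max\{\ell,\rho\}$. We first use the disc argument of [2]. Suppose two Interests are received in the same slot, over distances $\ell$ and $\ell'$. Their receivers are at least $(1+\Delta)\hat\ell-\hat\ell'$ apart, and likewise with the roles exchanged. Hence the discs of radius $\min\{\Delta,1\}\hat\ell/2$ around the receivers are disjoint. Summing areas over all slots gives

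$$
\sum_{\text{Interest hops}}\hat\ell^{\,2}\le Cn\tau.\tag{2}
$$

Every served request makes a hop, which proves the second claim.

Suppose $H_z\ge1$ hops of $z$ have been retraced. The entry for the $i$-th of these, counted from the far end, lived for at least $2i-1$ slots. The entries of $z$ therefore lived for at least $H_z^2$ slots in total, and

$$
\sum_zH_z^2/B\le n\tau.\tag{3}
$$

The contribution of $z$ to (2) is at least $\rho\ell_z$. By the Cauchy–Schwarz inequality, it is also at least $\ell_z^2/H_z$. Finally,

$$
\frac{\ell_z^2}{H_z}+\frac{H_z^2}{B}\ge\Big(\frac{\ell_z^2}{H_z}\Big)^{2/3}\Big(\frac{H_z^2}{B}\Big)^{1/3}=\ell_z^{4/3}B^{-1/3}.
$$

Adding (2) and (3) proves the first claim. ∎

Next we bound the distance that Data must travel. The distance to the nearest cache is not a valid bound, since copies move and requests merge. We instead count outstanding requests as holders.

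Let $L_m$ be the expected sum of $\ell_z$ over the requests for $m$. Let $E_m$ be the expected number of transmissions of $m$ by base stations up to time $\tau$.

**Lemma 2.** Suppose a scheme achieves rate $\lambda$ with backlog at most $b$. For all large $\tau$ there are numbers $x_m\ge0$ with $\sum_mx_m\le7S$ such that, whenever $r_m=1/(16\sqrt{x_m})$ is at least $\rho$,

$$
E_m+2L_m/r_m\ge\lambda p_mn\tau/4.\tag{4}
$$

*Proof.* Let $V_m(t)$ be the set of nodes that, just before time $t$, store $m$ or have an outstanding request of their own for $m$. Put

$$
x_m=\frac1{n\tau}\int_0^\tau E|V_m(t)|\,dt .
$$

Then $\sum_m x_m\le K+5+b+o(1)\le7S$.

Call a request for $m$ arriving at time $t$ *isolated* if no node of $V_m(t)$ is within distance $r_m$ of it. A disc of radius $r\ge\rho$ contains at most $32r^2$ nodes, and arrivals are independent of the past. So the expected number of requests for $m$ that are not isolated is at most

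$$
32r_m^2x_m\cdot\lambda p_mn\tau\le\lambda p_mn\tau/8.
$$

Since $\epsilon\le1/2$, the expected number that are both isolated and served is at least $\lambda p_mn\tau/4$.

To each such request attach a cylinder in space and time. Its base is the open disc of radius $r_m/2$ around the requester, and its time interval is the period during which the request is outstanding. These cylinders are disjoint. Indeed, if two intervals overlap, the earlier requester belongs to $V_m$ when the later request arrives, so the two centers are more than $r_m$ apart.

Now trace backwards the copy that served an isolated request. No node in the disc stored $m$ when the request arrived. Hence, within the time interval, the trace reaches either a base station inside the disc or a transmitter outside it. In the first case, the cylinder contains a base-station transmission of $m$. In the second, it contains retraced hops, or parts of them, of total length at least $r_m/2$. Summing over the disjoint cylinders gives (4). ∎

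For achievability we need a routing method that attains the cost $\varphi$. For a box of side $d$, let $H(d)$ be the largest power of two satisfying $H\le d/\rho$ and $H^3\le Bd^2$. Then

$$
d^2/H(d)\le2\varphi(d).\tag{5}
$$

Divide the box into $H(d)$ rows and $H(d)$ columns of square tiles. A *job* is a request together with a *target*, which is a node in the same box that stores the object. Each job has a color in $\{1,\dots,w\}$. Two jobs in a box *conflict* if they have the same color and either their requesters share a row or their targets share a column.

**Lemma 3.** Any conflict-free set of jobs in the boxes of side $d$ can be served in $C(w+H(d))$ slots. Each node needs at most $\lfloor B/2\rfloor$ entries for relaying and four buffer places.

*Proof.* See Appendix A. ∎

We now describe the scheme, assuming $b\ge(\log n)/\rho^2$ and $\lambda\le1/\rho^2$. It uses a large constant $A\ge16$ and a small constant $\eta\le1/64$. Both are fixed in Lemma 4.

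### A. Caching Scheme

Let $J$ attain the minimum in (1). Contents $m>J$ are left to the base stations. Among the others, those with $p_m\le n^{-2}$ are *rare*. The rest are divided into classes: class $j$ consists of those with $q_j/2<p_m\le q_j$, where $q_j=2^{-j}$. We discard empty classes, and let $N_j$ be the size of class $j$.

Put $Z_1=\sum_jN_jq_j^{2/3}$ and $Z_2=\sum_jN_jq_j^{3/5}$. Choose *shares*

$$
\sigma_j\ge\frac1{\log n}+\frac{N_j}M+\frac{N_jq_j^{2/3}}{Z_1}+\frac{N_jq_j^{3/5}}{Z_2},\qquad\sum_j\sigma_j\le8.\tag{6}
$$

This is possible because there are at most $2\log_2n+1$ classes. Using the slack in (6), we also make the pairwise ratios of the numbers $\sigma_j/(N_jq_j)$ irrational.

For each class, dropping the index $j$, we define the following parameters.

- Let $y=\eta b\sigma/N$. The *period* is $T=y/(\lambda q)$. In one period, the mean number of requests by a node for a given content of the class lies in $(y/2,y]$.
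- Let $R$ be the least box side with $R^2\ge64N/(K\sigma)$. It exists because $64M\le n$.
- Let $d_0$ be the least box side with $d_0^2\ge A/y$, or $R$ if no smaller side qualifies. Write $R=2^Id_0$, $d_i=2^id_0$ and $H_i=H(d_i)$.
- Let $G_i=3^i\lceil1/(y\rho^2)\rceil$ and $G_i'=\min\{G_i,N\}$. List the contents of the class, and cut the list into consecutive *level-$i$ groups* of size $G_i$. The last group may be shorter. Groups of different levels are nested.

These definitions give

$$
\begin{aligned}
&Ny\rho^2\ge\eta;\\
&d_0>\rho\ \Rightarrow\ yd_0^2<4A\ \text{ and }\ R^2\le256N/(K\sigma);\\
&I\ge1\ \Rightarrow\ yd_0^2\ge A\ \text{ and }\ R^2\le256N/(K\sigma).
\end{aligned}\tag{7}
$$

Every content of the class gets one permanent copy in each box of side $R$. The placement is greedy, in the spirit of [6]. Designate $\lfloor K\rho^2/2\rfloor$ cache places in each cell, and treat the classes in increasing order of $R$. When a class is treated, the filled fraction of each of its boxes never exceeds $\sum_j4N_j/(KR_j^2)\le1/2$. So at least half of the $H_I$ columns of the box have a free place.

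Put each content in the non-full column holding the fewest members of its level-$I$ group. Then

$$
\text{each column holds at most }2G_I'/H_I+1\text{ members of any level-}I\text{ group}.\tag{8}
$$

Finally, give each rare content one copy in any remaining place.

### B. Transmission Scheme

The slots are divided into three interleaved sets, for base-station contents, rare contents and the classes.

1. *Direct service.* For base-station contents, use the smallest boxes of area at least $An/f$. For rare contents, use the whole torus as one box. Divide time into frames of constant length. A request that is the only one of its kind to arrive in its box during a frame is served in the next frame. It makes one hop to a base station in the box, or to the permanent copy. Other such requests are dropped.

2. *Levels.* On arrival, a request in a class independently receives level $i\in\{1,\dots,I\}$ with probability $\theta_i=Ai/(yd_i^2)$, and level $0$ otherwise. By (7), $\theta_i\le i4^{-i}$. Requests for direct service have level $0$.

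3. *Bursts.* The requests of a class that arrive in one period are served in a *burst*, which starts at the end of that period and has a fixed length $t$. A burst is cancelled, and its requests are dropped, if it overlaps a scheduled burst of a class with larger $t$. Ties are broken by index.

4. *Targets.* The target of a level-$I$ request is the permanent copy in its box of side $R$. A request of level $i<I$ chooses a *parent* uniformly among the level-$(i+1)$ requests for the same content, from the same period, in its box of side $d_i$. Its target is the parent's node.

5. *Colors.* Put $\nu_0=2yd_0^2$, and $\nu_i=2Ai$ for $i\ge1$. Each level-$i$ job picks independently and uniformly one of
$$w_i=\big\lceil(i+1)^2\nu_i\,(G_i'/H_i+1)/\eta\big\rceil$$
colors. Conflicting jobs of the same level and group are dropped. So are requests whose parent is missing or unserved.

6. *Order of service.* A burst processes the level-$I$ groups in turn. To process a level-$i$ group, serve its remaining level-$i$ jobs by Lemma 3. If $i\ge1$, their requesters keep the objects in the fifth buffer place while the level-$(i-1)$ subgroups are processed in turn, and then erase them. A request of level $i\ge1$ for $m$ is dropped beforehand if its node has another request from the period, of some level $i'\ge i$, in the level-$i'$ group containing $m$. Thus the fifth place is always free when needed.

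7. *Tables.* Each node reserves $B_i=\lfloor B2^{-i-2}\rfloor$ entries for its own level-$i$ requests, and refuses such a request when they are full. At least $\lfloor B/2\rfloor$ entries remain for relaying.

Every level in use has $B_i\ge1$. This is clear for level $0$. If $I\ge1$, then (7) gives $4^I\le256\eta b/(AK)\le B/4$.

Collecting requests so that one transfer serves several of them is the batching idea of [15]. The parents form multicast trees, whose savings in wireless networks are known from [16]. Here every edge of such a tree must be built by a real request and must fit in the tables.

**Lemma 4.** The constants $A$ and $\eta$ can be chosen, depending only on $\epsilon$, so that the following holds whenever $t_j\le T_j$ for all $j$. The backlog is at most $b$. A request for direct service is refused with probability at most $\epsilon/4$. A request whose burst is not cancelled is served with probability at least $1-\epsilon/2$. Moreover, $e^{-A}\le\epsilon/16$.

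*Proof.* See Appendix B. ∎

**Lemma 5.** For each class we may take $t\le CNy\,\varphi(d_0)$.

*Proof.* See Appendix C. ∎

**Theorem 1.** In the model of Section II, with $\Phi$ given by (1), the following hold w.h.p.

1. For every $0<b\le B$, we have $\lambda^*(B,b)\le C/\Phi$.
2. For $(\log n)/\rho^2\le b\le B$, we have $\lambda^*(B,b)\ge c/\Phi$.

In particular, $\lambda^*(B)=\Theta(1/\Phi)$ with $b=B$. The constants do not depend on $p$, $M$, $K$, $B$, $b$, $f$ or $\rho$.

*Proof. Upper bound.* Lemma 1 gives $\lambda\rho^2\le C$. Let $\Lambda_m=\lambda p_mn\tau$ be the expected number of requests for $m$.

If $r_m\ge\rho$, Lemma 2 gives $E_m\ge\Lambda_m/8$ or $L_m\ge\Lambda_mr_m/16$. In the latter case, by convexity of $\varphi$ and Jensen's inequality, the requests for $m$ contribute at least $\Lambda_m\varphi(r_m/16)$ to $E\sum_z\varphi(\ell_z)$. This expectation is at most $Cn\tau$ by Lemma 1, while $\sum_mE_m\le f\tau$. If $r_m<\rho$, then $\varphi(r_m)\le2\rho^2$. Together these bounds give

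$$
\lambda\Big(\rho^2+\sum_mp_m\min\{n/f,\ \varphi(r_m)\}\Big)\le C.\tag{9}
$$

Sorting the $r_m$ in increasing order can only reduce the sum. After sorting, the minimum equals $\varphi(r_m)$ exactly for $m\le J$, for some $J$. For $\gamma>0$, Hölder's inequality gives

$$
\sum_{m\le J}p_mx_m^{-\gamma}\ge\|p^J\|_{1/(1+\gamma)}\Big(\sum_mx_m\Big)^{-\gamma}.\tag{10}
$$

Applying (10) with $\gamma=1/2$ and $\gamma=2/3$ to the two terms of $\varphi$ turns (9) into $\lambda\Phi\le C$.

*Lower bound.* Take $\lambda=c/\Phi$ with $c$ small. By (7), every class satisfies $d_0\le C\max\{\rho,\sqrt{N/(S\sigma)}\}$. By (6),

$$
N/\sigma\le\min\{Z_1q^{-2/3},\ Z_2q^{-3/5}\}.
$$

Lemma 5 therefore yields

$$
\sum_j\frac{t_j}{T_j}\le C\lambda\Big(\rho^2+\frac{\rho Z_1^{3/2}}{S^{1/2}}+\frac{Z_2^{5/3}}{S^{2/3}B^{1/3}}\Big)\le C\lambda\Phi\le\frac\epsilon4.
$$

Here we used $Z_1^{3/2}\le2\|p^J\|_{2/3}$ and $Z_2^{5/3}\le2\|p^J\|_{3/5}$.

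The periods have irrational ratios. By equidistribution, the fraction of class-$j$ bursts that overlap a class-$k$ burst is at most $(t_j+t_k)/T_k$. Only classes with $t_k\ge t_j$ cause cancellations, so the cancelled fraction is at most $2\sum_kt_k/T_k\le\epsilon/2$. By Lemma 4, each content in a class loses a fraction at most $\epsilon$ of its requests.

A rare request meets a competitor, or arrives at the holder itself, with probability $O(M/n)=o(1)$. A request for a base-station content meets a competitor with probability at most

$$
C\lambda(\rho^2+n/f)\sum_{m>J}p_m\le C\lambda\Phi\le\epsilon/4.
$$

It remains to count the boxes without a base station. If there are $Q$ boxes, each is empty with probability at most $e^{-f/Q}\le e^{-A}$. These events are pairwise negatively correlated, so the empty fraction has variance at most $e^{-f/Q}/Q\le1/f$. Hence, w.h.p., at most a fraction $2e^{-A}+o(1)\le\epsilon/4$ of the nodes lie in empty boxes. Adding the refusals from Lemma 4, the loss under direct service is also at most $\epsilon$. ∎

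## IV. Optimized Caching and Table Size

We now take $f=0$, constant $K$, and the smallest cells, $\rho^2=\Theta(\log n)$. Equality holds in (10) when $x_m\propto p_m^{1/(1+\gamma)}$. Airtime thus calls for the familiar allocation $p_m^{2/3}$, while the tables call for $p_m^{3/5}$. The shares (6) provide both.

For the Zipf distribution $p_m\propto m^{-\alpha}$, we assume $M=\Theta(n^\beta)$ with $0<\beta<1$. Let $\lambda_0$ denote the throughput given in [11]. For $\alpha<3/2$, it is $\Theta(1/(\rho\|p\|_{2/3}))$.

**Theorem 2.** Under these assumptions, the following hold w.h.p.

1. If $B=O(1)$, then $\lambda^*(B)=\Theta(1/\|p\|_{3/5})$ for every $p$ with $\|p\|_{3/5}\ge\log^2n$. For the Zipf distribution,
$$
\lambda^*(B)=\begin{cases}
\Theta(1/\log M), & \alpha>5/3,\\
\Theta((\log M)^{-5/3}), & \alpha=5/3,\\
\Theta(M^{\alpha-5/3}), & 1<\alpha<5/3,\\
\Theta(M^{-2/3}\log M), & \alpha=1,\\
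\Theta(M^{-2/3}), & \alpha<1.
\end{cases}
$$
2. For the Zipf distribution with $\alpha<3/2$,
$$
\lambda^*(B)=\Omega(\lambda_0)\iff B=\Omega\big(M^{1/6}/\sqrt{\log M}\big),
$$
$$
\lambda^*(B,1)=\Omega(\lambda_0)\iff B=\Omega\big(M^{1/2}/(\log M)^{3/2}\big).
$$

*Proof.* Hölder's inequality and $\sum_mp_m\le1$ give $\sum_m p_m^{2/3}\le(\sum_m p_m^{3/5})^{5/6}$. Equivalently,

$$
\|p\|_{2/3}\le\|p\|_{3/5}^{3/4}.\tag{11}
$$

So the $3/5$ norm dominates (1) when $B=O(1)$ and $\|p\|_{3/5}\ge\log^2n$. The Zipf cases follow by substituting

$$
\|p\|_\gamma=\frac{\big(\sum_{m\le M}m^{-\alpha\gamma}\big)^{1/\gamma}}{\sum_{m\le M}m^{-\alpha}}
$$

in (1). For $\alpha<3/2$, this formula also gives $\lambda_0\|p\|_{3/5}=\Theta(M^{1/6}/\sqrt{\log M})$.

The middle term of (1) has order $\|p\|_{3/5}/B$ when $b=B$, and $\|p\|_{3/5}/B^{1/3}$ when $b=1$. The other terms are $O(1/\lambda_0)$ in both cases. This proves part 2. ∎

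For $3/2<\alpha<5/3$, the throughput of [11] is $\Theta(1/\log M)$, but with constant tables it decays polynomially. Part 2 shows that small tables can be compensated by waiting, at the price of a delay of up to order $B/\lambda$.

The law $\Theta(1/\|p\|_{3/5})$ in part 1 does not depend on our charging short hops as hops of length $\rho$. Without that convention, the scheme remains valid, Lemma 2 is unchanged, and the proof of Lemma 1 still gives $\sum_z\ell_z^{4/3}\le CB^{1/3}n\tau$. The contents with $r_m<\rho$ contribute at most $\rho^{4/3}=o(\|p\|_{3/5})$ to $\sum_mp_mr_m^{4/3}$, so (10) gives the same upper bound.

## V. Heterogeneous Wireless Networks

We keep $K=O(1)$, $\rho^2=\Theta(\log n)$ and the Zipf distribution with $M=\Theta(n^\beta)$. We add $f=\Theta(n^\mu)$ base stations, where $0<\mu<1$, and write $s=n/f$.

**Theorem 3.** Under these assumptions, the following hold w.h.p.

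1. If $B=O(1)$, then
$$
\frac1{\lambda^*(B)}=\begin{cases}
\Theta\big(\min\{M^{2/3},s\}^{(5-3\alpha)/2}\big), & 1<\alpha<5/3,\\
\Theta\big(\min\{M^{2/3},s\}\big), & \alpha<1.
\end{cases}
$$
2. If $B\ge M$ and $\alpha<1$, then $1/\lambda^*(B,1)=\Theta(\min\{\sqrt{M\log M},\,s\})$.

*Proof.* Let $\alpha<1$. If $J\le M/2$, the last term of (1) is $\Omega(s)$. Otherwise, the norms of $p^J$ have the same orders as those of $p$. So either $J=0$ or $J=M$ is optimal in order, which gives both claims for this case.

Let $1<\alpha<5/3$ and $J_0=\min\{M,\lceil s^{3/2}\rceil\}$. For $J\ge J_0/2$, the middle term is $\Omega(J_0^{5/3-\alpha})$. For $J<J_0/2$, the last term is $\Omega(sJ_0^{1-\alpha})=\Omega(J_0^{5/3-\alpha})$. At $J=J_0$, both terms are $O(J_0^{5/3-\alpha})$. The remaining terms are smaller, by (11) applied to $p^{J_0}$. ∎

With constant tables, base stations therefore improve the order of the throughput exactly when $f=\omega(n/M^{2/3})$, for the exponents in part 1. These include $3/2\le\alpha<5/3$, where [11] finds no benefit.

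Part 2 shows that, for $\alpha<1$, large tables and bounded backlog, the threshold is $n/\sqrt{M\log M}$. This differs from the threshold $n/M$ in Theorem 3 of the arXiv version of [11]. For $f=\omega(n/M)$, the scheme there sends almost all requests to base stations. These emit at most $f$ packets per slot in total, so that scheme has throughput $O(f/n)$, which is below the stated $\sqrt{f/(n\log n)}$. Its cell-load estimate does not account for the convergence of routes at the base stations.

## VI. Conclusions

We have determined the order of the capacity of a random content-centric network with reverse-path forwarding and finite tables, for arbitrary popularity. Constant tables raise the cost of distance $d$ to $d^{4/3}$. As a result, the $3/5$ norm replaces the $2/3$ norm, and the critical Zipf exponent becomes $5/3$. Unlike small packet buffers, small tables can reduce throughput by a polynomial factor.

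For backlogs below $(\log n)/\rho^2$, we have proved only an upper bound. It also remains to determine how much of the loss can be recovered by prefetching, or by retransmitting Interests whose entries have expired.

## Appendix

### A. Proof of Lemma 3

Let $H=H(d)$ and $h=d/H$, so that $h\ge\rho$ and $H\le Bh^2$. Route each Interest along its requester's row to its target's column, and then along that column. Use one relay in every tile visited, distinct from the requester and the target. The timing below is a bufferless schedule of the kind used in direct routing [17].

Process the colors in batches of $g=\lceil H/100\rceil$. For each color, a tile lies on at most one row leg and one column leg. A batch therefore needs at most $2g\le Bh^2/50+2$ entries in a tile. The tile has at least $h^2/2-2$ eligible nodes, each with $\lfloor B/2\rfloor\ge B/3$ entries, so relays can be assigned greedily.

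Within a batch, treat the four combinations of horizontal and vertical direction separately. By reflection, suppose that both tile coordinates $u,v$ increase along the paths. Number the colors of the batch from $1$ to $g$, and let an Interest of color $k$ be in tile $(u,v)$ at step $k+u+v$. All packets in a tile at a given step then have the same color, so there are at most two of them.

Each Interest waits at its last relay. When all have arrived, run the schedule backwards for the Data. Each last relay fetches the object from the target just before its turn. A node holds at most two old and two new Data packets at any time.

Each step requires a bounded number of transmissions per tile, all within a tile or between adjacent tiles. Since $h\ge\rho$, we can activate tiles that are a sufficiently large constant number of tiles apart, as in [3]. A step thus takes a constant number of slots. A batch takes $O(g+H)=O(H)$ slots, and there are at most $100w/H+1$ batches. ∎

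### B. Proof of Lemma 4

A class-$j$ request is outstanding for at most $2T_j$ slots, and a request for direct service for $O(1)$ slots. The mean number of arrivals at a node that fall within these windows is at most

$$
\sum_j2\lambda N_jq_jT_j+O(\lambda)\le16\eta b+O(\rho^{-2})\le17\eta b.\tag{12}
$$

This bounds the backlog.

Fix a level-$i$ request for $m$. The other requests form the same Poisson process as before. Apart from a cancelled burst or an unserved parent, the request can fail in four ways.

*Refusal.* A fraction at most $(i+1)4^{-i}$ of the mean in (12) comes from level $i$, and $B_i\ge B2^{-i-3}$. By Markov's inequality, the probability of refusal is at most $136\eta(i+1)2^{-i}$. With $i=0$, this also covers direct service.

*No parent.* For $i<I$, the number of possible parents is Poisson with mean at least $(d_i^2/2)(y/2)\theta_{i+1}=A(i+1)/16$. So there is no parent with probability at most $e^{-A(i+1)/16}$.

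*Color conflict.* A box of side $d_i$ has on average at most $\nu_i$ level-$i$ requests for each content. We count the other level-$i$ jobs of the group that share a row or column with the given job.

- The mean number with requester in the same row is at most $G_i'\nu_i/H_i$.
- If $i=I$, then by (8) the mean number with target in the same column is at most $(2G_i'/H_i+1)\nu_i$.
- If $i<I$, the target of a job for another content is uniform over the nodes of the box, independently of the requests for $m$. It lies in the given column with probability at most $4/H_i$. Counting all jobs for $m$ as well, the mean number is at most $(4G_i'/H_i+1)\nu_i$.

Each such job has the same color with probability $1/w_i$. A conflict therefore has probability at most $5\eta/(i+1)^2$.

*Occupied buffer.* This failure requires $i\ge1$, and then (7) gives $G_0\le d_0^2/\rho^2$. The mean number of competing requests in step 6 is at most

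$$
\sum_{i'\ge i}G_{i'}\,y\,\theta_{i'}\le\frac A{\rho^2}\sum_{i'\ge i}i'(3/4)^{i'}.
$$

The same four bounds hold for each ancestor of the request. Its level-$k$ ancestor is a uniform choice among the level-$k$ requests for $m$ in a fixed box. The number $X$ of these requests is Poisson, so $E[X-1\mid X\ge1]\le E[X]$. Given the ancestor, the remaining requests therefore have at most their original intensity. The three first-moment estimates use nothing more. The existence of a parent depends only on the next level, which is independent. Lower-level requests, including the original one, play no part in these events.

A union bound over the levels gives a total failure probability of at most

$$
\sum_{i\ge0}\Big(136\eta(i+1)2^{-i}+e^{-A(i+1)/16}+\frac{5\eta}{(i+1)^2}\Big)+O(A/\rho^2).
$$

Choosing $A$ large and $\eta$ small makes this at most $\epsilon/2$ for large $n$, and gives the other claims as well. ∎

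### C. Proof of Lemma 5

Level $i$ has at most $2N/G_i'$ groups. By Lemma 3, we may take $t\le C\sum_{i=0}^I(U_i+V_i+W_i)$, where

$$
U_i=(i+1)^2\frac{N\nu_i}{H_i},\qquad V_i=(i+1)^2\frac{N\nu_i}{G_i'},\qquad W_i=\frac{NH_i}{G_i'}.
$$

We use two estimates:

$$
N/G_i'\le Ny\rho^2\,3^{-i}+1,\qquad R/\rho\le CNy\rho d_0.\tag{13}
$$

The first follows from the definition of $G_i$. If $I=0$, the second follows from $R=d_0$ and $Ny\rho^2\ge\eta$. If $I\ge1$, then (6) and (7) give $(R/\rho)^2\le256N$, while

$$
(Ny\rho d_0)^2=N(Ny\rho^2)(yd_0^2)\ge N\eta A.
$$

*The terms $U_i$.* By (7), $\nu_i\le2(i+1)yd_0^2$. Also $\varphi(d_i)\le2^{4i/3}\varphi(d_0)$. Hence (5) gives

$$
U_i\le C(i+1)^32^{-2i/3}Ny\,\varphi(d_0),
$$

which sums to at most $CNy\varphi(d_0)$.

*The terms $W_i$.* Since $H_i\le2^id_0/\rho$, (13) gives

$$
\sum_iW_i\le3Ny\rho d_0+2R/\rho\le CNy\,\varphi(d_0).
$$

*The terms $V_i$.* If $d_0=\rho$, then $H_0=1$ and $V_0\le U_0$. Every other term has $\nu_i\le8A(i+1)$ by (7). By (13), those terms sum to at most

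$$
C\sum_{i=0}^I(i+1)^3\big(Ny\rho^23^{-i}+1\big)\le C\big(Ny\rho^2+2^I\big)\le CNy\,\varphi(d_0),
$$

because $\rho\le d_0$ and $2^I\le R/\rho$. Adding the three bounds proves the lemma. ∎
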